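\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Keeping Connected Reviewers Apart in Peer Review:\\ A Birkhoff--von Neumann Theorem for Reviewer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized reviewer assignment first chooses a probability for each reviewer-paper pair and then draws an assignment with those marginals. We ask when the draw can also guarantee that no two reviewers adjacent in a given network, such as the co-authorship graph, review the same paper. We prove that it can whenever, for every paper and every edge $ab$ of the network, the expected number of that paper's reviewers adjacent to $a$ or $b$ is at most one. The network is arbitrary, the marginals are met exactly, and no spare reviewer capacity is needed. The theorem extends the Birkhoff--von Neumann theorem, the result of Jecmen et al.\ for disjoint cliques, and the Aharoni--Berger--Ziv theorem on weighted independent transversals. The constant one is optimal: with $1+\eps$ in its place, it is NP-hard to decide whether even one valid assignment exists on the pairs of positive probability. Our proof is topological and does not give an efficient sampler. We give an exact polynomial-time sampler under the stronger assumption that these expectations are below a small absolute constant.
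\end{abstract}

\section{Introduction}

A conference can limit manipulation of its reviewer assignment by making the assignment random. In the framework of Jecmen, Zhang, Liu, Shah, Conitzer and Fang~\cite{jecmen}, the program chairs cap the probability of each reviewer-paper pair. A linear program (LP) finds the best probabilities, and the Birkhoff--von Neumann theorem turns them into a lottery over assignments.

Program chairs also want the reviewers of a paper to be independent of one another. Jecmen et al.\ achieve this when the reviewers are partitioned into groups, such as institutions. They leave open what can be done for a general network of associations. This question presents three difficulties.

\paragraph{(1) Associations overlap.} Co-authorship is not transitive. Treating each connected component as one group is useless when the network is connected.

\paragraph{(2) Sampling can undo the optimization.} The LP sees only marginals, but co-reviewing is a joint event. A recent assignment system penalizes co-authors in the LP and biases its sampler against them, and still assigns some of them together~\cite{cui}.

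\paragraph{(3) Violations are hard to repair.} Replacing one reviewer changes the marginals on which the protection against manipulation rests. When loads are tight, it also forces a chain of replacements at other papers.

~\\ We show that one local, linear condition on the marginals removes all obstructions to the existence of the desired lottery. Our contributions are as follows:
\begin{itemize}
\item {\bf Existence:} Suppose that, for each paper and each edge $ab$, the reviewers adjacent to $a$ or $b$ have total probability at most $1$. Then some lottery has exactly these marginals and never assigns adjacent reviewers to the same paper (Theorem~\ref{main}). In particular, it suffices that each reviewer's neighbors have total probability at most $1/2$ on each paper.
\item {\bf Optimization:} The condition adds polynomially many constraints to the LP. The resulting expected similarity is at least that of every lottery that obeys the caps and keeps co-reviewers at distance greater than three (Corollary~\ref{lp}). When the neighbor totals are bounded away from $1/2$ from below, the lottery can also limit the joint probability of all other reviewer pairs (Corollary~\ref{pairs}).
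\item {\bf Computation:} The constants $1$ and $1/2$ cannot be raised, and beyond them feasibility is NP-hard for every paper load of at least two (Theorem~\ref{hard}). When the neighbor totals are below a small absolute constant, the lottery can be sampled in expected polynomial time (Theorem~\ref{algo}). Efficient sampling between that constant and $1/2$ remains open.
\end{itemize}

\section{Related Literature}

Randomized reviewer assignment was introduced in~\cite{jecmen} and refined in~\cite{xu,cui}. Co-authorship among co-reviewers is handled by integer programming in~\cite{lb} and by soft penalties in~\cite{cui}. The deterministic problem is known as conflict-aware $b$-matching and is NP-hard~\cite{chen}.

Budish, Che, Kojima and Milgrom~\cite{bckm} show that marginals can be implemented under any constraints forming two laminar families. Partitions of the reviewers fit this structure, but general networks do not. Other extensions allow constraints to be violated slightly~\cite{an,npv}. Here all constraints hold exactly, and the restriction is placed on the marginals.

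The closest mathematical work concerns independent transversals. Partition a graph of maximum degree $\Delta$ into blocks of size $b\ge2\Delta$. Haxell~\cite{haxell} proved that some independent set meets every block, and Szab\'o and Tardos~\cite{st} showed that $2\Delta$ is optimal. Aharoni, Berger and Ziv~\cite{abz} proved a weighted version, which gives a random independent transversal containing each vertex with probability $1/b$. Graf, Harris and Haxell~\cite{ghh} made this algorithmic for $b\ge(2+\eps)\Delta$. These results have a single family of exact constraints, the blocks. Their weighted arguments exchange one vertex within a block, which is not possible when both reviewer loads and paper loads are exact. The theorem of~\cite{abz} is the one-paper case of Proposition~\ref{core} below.

Our proof builds on the topological method of Aharoni and Haxell~\cite{ah} and Meshulam~\cite{meshulam}; see also~\cite{ab}. Known results of that kind already give \emph{one} valid assignment under our condition. They do not control marginals, and Section~\ref{onepaper} shows that their hypothesis is too weak to do so. The difficulty of applying topology to weighted problems has been noted in a related setting~\cite{abgk}. Our main new ingredient is a family of highly connected complexes whose faces obey a cost bound.

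Our sampler follows Alon's scheme for strong coloring~\cite{alon}: halve the degrees until they are constant, then remove one matching of conflicts at a time. For the halving we adapt the spectral potential that Guo, Fang and Lu~\cite{gfl} introduced for vector balancing; see also~\cite{bansal}.

\section{Background and Problem Statements}

Let $\cR$ be a set of reviewers and $\cP$ a set of papers. An \emph{assignment} is a matrix $M\in\{0,1\}^{\cR\times\cP}$ that gives each paper exactly $\ell$ reviewers and each reviewer at most $k$ papers. A \emph{fractional assignment} is a matrix $F\in[0,1]^{\cR\times\cP}$ obeying the same load constraints. A lottery over assignments \emph{implements} $F$ if $\mathbb E[M]=F$. Theorems~\ref{main} and~\ref{algo} hold, with the same proofs, when the integer loads vary between papers and between reviewers.

A \emph{network} is a simple graph $G$ on $\cR$, and $N(a)$ is the set of neighbors of $a$. An assignment is \emph{$G$-independent} if no paper receives two adjacent reviewers.

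\begin{defn}[Network-Constrained Problem]
Given similarities $S\in\mathbb R^{\cR\times\cP}$, caps $Q\in[0,1]^{\cR\times\cP}$ and a network $G$, find a lottery over $G$-independent assignments that maximizes $\mathbb E[\sum_{r,p}S_{rp}M_{rp}]$ subject to $\mathbb P[M_{rp}=1]\le Q_{rp}$ for all $r,p$. We write $\OPT(G)$ for the optimal value, which is $-\infty$ if the problem is infeasible.
\end{defn}

For a vector $x$ and a set $U$, write $x(U)=\sum_{v\in U}x_v$. Let $F_p$ be the column of $F$ for paper $p$, and let $G_p$ be the subgraph of $G$ induced by the reviewers with $F_{rp}>0$.

\begin{defn}[Joint load and neighbor load]
The joint load $\lambda(F)$ is the maximum of $F_p(N(a)\cup N(b))$ over papers $p$ and edges $ab$ of $G_p$, or $0$ if there is no such edge. The neighbor load $\delta(F)$ is the maximum of $F_p(N(a))$ over papers $p$ and vertices $a$ of $G_p$.
\end{defn}

Note that $N(a)\cup N(b)$ contains $a$ and $b$, and that $\lambda(F)\le2\delta(F)$.

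\section{Randomized Assignment with Network Constraints}

We begin with our main result.

\begin{thm}\label{main}
For every network $G$, every fractional assignment $F$ with $\lambda(F)\le1$ is implemented by a lottery over $G$-independent assignments. In each of these assignments, reviewer $r$ receives $\lfloor\sum_pF_{rp}\rfloor$ or $\lceil\sum_pF_{rp}\rceil$ papers. The same holds if each paper has its own network.
\end{thm}

Section~\ref{seclp} explains how to use the theorem, and Sections~\ref{secreduce}--\ref{secprices} prove it.

\subsection{Finding the Fractional Assignment}\label{seclp}

Let $\mathcal{LP}_G$ maximize $\sum_{r,p}S_{rp}F_{rp}$ over fractional assignments $F\le Q$, subject to
\begin{equation}\label{con}
F_p(N(a)\cup N(b))\le1\qquad\text{for all papers $p$ and edges $ab$ of $G$.}
\end{equation}
Let $G^3$ be the graph joining distinct reviewers at distance at most three in $G$.

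\begin{cor}\label{lp}
The value of $\mathcal{LP}_G$ lies between $\OPT(G^3)$ and $\OPT(G)$. If $G$ has maximum degree $\Delta\ge1$ and all caps are at most $1/(2\Delta)$, then this value and $\OPT(G)$ both equal the optimum with no network at all.
\end{cor}
\begin{proof}
The upper bound is Theorem~\ref{main}. Each set $N(a)\cup N(b)$ is a clique of $G^3$, so the marginals of every $G^3$-independent lottery satisfy~\eqref{con}. Under the stated caps, \eqref{con} is redundant.
\end{proof}

For a disjoint union of cliques we have $G^3=G$, and $\mathcal{LP}_G$ is the partition LP of~\cite{jecmen}.

Separating known associates might force other pairs of reviewers together. Some slack in the condition prevents this, as we prove in Appendix~\ref{apppairs}.

\begin{cor}\label{pairs}
If $\delta(F)\le1/2-\eps$ with $\eps>0$, then $F$ is implemented by a lottery over $G$-independent assignments in which, for all papers $p$ and distinct reviewers $a,b$,
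\[\mathbb P[M_{ap}=M_{bp}=1]\le\frac{2(\ell-1)}{\eps}\,F_{ap}F_{bp}.\]
\end{cor}

\subsection{Reducing to Unit Reviewer Loads}\label{secreduce}

A \emph{unit instance} has a finite set $E$ of \emph{options}, partitioned into sets $E_p$ indexed by papers. Each option $v$ belongs to a reviewer $r(v)\in\cR$. Each paper has a positive integer load $\ell_p$ and a graph $G_p$ on $E_p$. A \emph{solution} is a set $\sigma\subseteq E$ with exactly one option of each reviewer, such that each $\sigma_p=\sigma\cap E_p$ is independent in $G_p$ and has size $\ell_p$.

\begin{prop}\label{core}
Let $x\in\mathbb R_{>0}^E$ give total weight $1$ to the options of each reviewer and total weight $\ell_p$ to each $E_p$. Suppose that $x(N(a)\cup N(b))\le1$ for every edge $ab$ of every $G_p$. Then $x$ is a convex combination of indicator vectors of solutions.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main} from Proposition~\ref{core}]
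Add a dummy paper, with an edgeless network, that tops up the expected load of each reviewer to its ceiling. Its load is an integer, and we omit it if that load is zero. As in~\cite{shmoys}, lay out each reviewer's entries consecutively on an interval starting at $0$, and cut at the integers. Each unit interval becomes a new reviewer. Each piece of positive length becomes an option, weighted by its length.

Join two options of the same paper if they come from the same entry of $F$ or from adjacent reviewers. For options coming from adjacent reviewers $a,b$, the joint neighborhood has weight $F_p(N(a)\cup N(b))\le1$. For two pieces of one entry $F_{ap}$, it has weight $F_p(N(a)\cup\{a\})$. This equals $F_{ap}\le1$ if $a$ is isolated in $G_p$, and is at most $\lambda(F)$ otherwise.

Apply Proposition~\ref{core}, merge the pieces, and delete the dummy paper. A solution uses at most one piece of each entry, so it becomes a $G$-independent assignment with the stated loads. The marginals are $F$.
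\end{proof}

\subsection{The Choices of a Single Paper}\label{onepaper}

We use reduced simplicial homology over $\mathbb F_2$, graded by the \emph{number of vertices} of a face. Thus $C_i(K)$ has the $i$-element faces of the complex $K$ as a basis, and the empty face spans $C_0(K)$. Let $\eta(K)$ be the least $i$ with $H_i(K)\ne0$, or $\infty$ if there is none. By the K\"unneth formula, $\eta$ is additive under joins. For a graph $H$, let $\eta(H)$ refer to its complex of independent sets.

By separation, Proposition~\ref{core} says that for every cost vector some solution costs no more than $x$. The usual topological hypothesis, that each set $U$ of options induces a complex with $\eta\ge x(U)$, is not enough for this. Take one paper of load three and three reviewers, each with options of cost $0$ and $1$ and weight $1/2$. Allow all sets of at most three options, except those that use all three reviewers at total cost at most $1$. The hypothesis holds, but every solution costs at least $2$, while $x$ costs $3/2$. We therefore build the cost bound into the complex.

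Fix one paper and drop the index $p$, so that $G$ is a graph on $E$ and $x(E)=\ell$. Assume in this subsection the strict condition
\begin{equation}\label{strict}
x(N(a)\cup N(b))<1\qquad\text{for every edge }ab.
\end{equation}
For $T\subseteq E$ define
\[
g_T(v)=\frac{x_v}{1-x(N(v)\setminus T)}\quad(v\in T),\qquad
h_T(u)=\begin{cases}0&u\in T,\\ 1-g_T(N(u)\cap T)&u\notin T.\end{cases}
\]
Think of $T$ as the set of options that the paper currently favors. An option outside $T$ is charged one seat, less the reweighted amount of $T$ that it blocks. Note that $h_\emptyset$ is the all-ones vector. For a chain $\cT$ of proper subsets of $E$, put
\[
K(\cT)=\{\sigma\subseteq E\text{ independent}:\ h_T(\sigma)\le h_T\cdot x\text{ for all }T\in\cT\}.
\]

\begin{lemma}\label{conn}
Each $h_T$ is strictly positive outside $T$. For every chain $\cT$, the family $K(\cT)$ is a simplicial complex with $\eta(K(\cT))\ge\ell$.
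\end{lemma}

\begin{lemma}\label{chain}
Every $c\in\mathbb R_{>0}^E$ has a unique representation $c=\sum_{T\in\cT(c)}\mu_Th_T$, where $\cT(c)$ is a chain of proper subsets of $E$ and all $\mu_T>0$. This chain contains $\emptyset$. Moreover, $\cT(c')\supseteq\cT(c)$ for all $c'$ in some neighborhood of $c$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{applocal}. Summing the inequalities that define $K(\cT(c))$ with weights $\mu_T$, and using $\emptyset\in\cT(c)$, gives
\begin{equation}\label{good}
\sigma\in K(\cT(c))\quad\Longrightarrow\quad|\sigma|\le\ell\ \text{ and }\ c(\sigma)\le c\cdot x.
\end{equation}

\subsection{Implementing the Probabilities}\label{secprices}

We now find prices for the reviewers at which the papers' choices fit together.

\begin{proof}[Proof of Proposition~\ref{core}]
\emph{Step 1: perturbation.} Let $0<\eps<1/|\cR|$. Multiply $x$ by $1-\eps$, and add a reviewer $r^*$ and a paper $p^*$ of load $1$. Add the following isolated options:
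\begin{itemize}
\item $(r^*,p)$ of weight $\eps\ell_p$ for each old paper $p$;
\item $(r,p^*)$ of weight $\eps$ for each old reviewer $r$;
\item $(r^*,p^*)$ of weight $1-\eps|\cR|$.
\end{itemize}
The new weights satisfy the hypotheses, now with~\eqref{strict} at every paper. The convex hull of the new solutions is closed and does not depend on $\eps$. If it contains the new weights for every such $\eps$, then it contains their limit as $\eps\to0$. That limit vanishes on the first two kinds of new options, so its decomposition restricts to a decomposition of $x$.

We may therefore assume~\eqref{strict}, and that some paper $p^*$ has load $1$, no edges, and one option for every reviewer. Put $n=|\cR|=\sum_p\ell_p$. It suffices to find, for each $w\in\mathbb R^E$, a solution with $w(\sigma)\le w\cdot x$. Solutions have $n$ elements and $x(E)=n$, so we may add a constant to $w$ and assume $w>0$.

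\emph{Step 2: prices.} Let $W=\max_vw_v$, let $x_{\min}$ be the least weight of an option of $p^*$, and put $L=(w\cdot x+W)/x_{\min}$. Let $\Pi$ be the simplex of vectors $\pi\in\mathbb R_{\ge0}^{\cR}$ with $\pi(\cR)=L$. For $J\subseteq\cR$, let $\Pi_J$ be its face of vectors supported in $J$. At prices $\pi$, option $v$ costs $c^\pi_v=w_v+\pi_{r(v)}$. Let $\cT_p(\pi)$ be the chain that Lemma~\ref{chain} assigns to these costs on $E_p$.

Each $\pi$ has an open neighborhood $O_\pi$ in which every $\pi'$ satisfies $\operatorname{supp}\pi'\supseteq\operatorname{supp}\pi$ and $\cT_p(\pi')\supseteq\cT_p(\pi)$ for all $p$. By the Lebesgue number lemma, $\Pi$ has a triangulation $\Sigma$ in which each closed simplex lies in some $O_\pi$. For a nonempty closed simplex $s$ of $\Sigma$, define
\[
\cT_p(s)=\bigcap_{\pi\in s}\cT_p(\pi),\qquad K(s)=\{\sigma\subseteq E:\ \sigma_p\in K_p(\cT_p(s))\text{ for all }p\},
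\]
where $K_p$ is the complex of Section~\ref{onepaper} for paper $p$. The complex $K(s)$ is a join, so Lemma~\ref{conn} gives $\eta(K(s))\ge n$. If $s'$ is a face of $s$, then $\cT_p(s')\supseteq\cT_p(s)$ and hence $K(s')\subseteq K(s)$.

\emph{Step 3: a fixed face.} We construct a chain map $\phi$ from $\Sigma$ to the full simplex on $E$, with $\phi(\emptyset)=\emptyset$ and $\phi(s)$ supported in $K(s)$. Suppose that $s$ has $i\le n$ vertices and that $\phi$ is defined on smaller simplices. Then $\phi(\partial s)$ is a cycle in $C_{i-1}(K(s))$. As $i-1<\eta(K(s))$, this cycle is the boundary of a chain in $C_i(K(s))$, which we take as $\phi(s)$.

Two other chain maps are standard. The subdivision map $\mathrm{sd}$ sends $J\subseteq\cR$ to the sum of the simplices of $\Sigma$ in $\Pi_J$ with $|J|$ vertices. The map $r_\#$ sends a set of options to its set of reviewers if these are distinct, and to $0$ otherwise. So $\psi=r_\#\circ\phi\circ\mathrm{sd}$ is a chain map from the full simplex on $\cR$ to itself.

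That simplex has zero reduced homology. By the Hopf trace formula~\cite[Section 2.C]{hatcher}, the traces of $\psi$ on $C_0,\dots,C_n$ sum to $0$ in $\mathbb F_2$. The trace on $C_0$ is $1$. Hence some nonempty $J$ appears with coefficient $1$ in $\psi(J)$. It follows that there are a simplex $s\subseteq\Pi_J$ and a face $\sigma\in K(s)$ consisting of exactly one option of each reviewer in $J$.

\emph{Step 4: the prices cancel.} Choose $\pi$ with $s\subseteq O_\pi$, and write $c=c^\pi$. Then $\operatorname{supp}\pi\subseteq J$, so
\[c(\sigma)=w(\sigma)+L,\qquad c\cdot x=w\cdot x+L.\]
Also $\cT_p(s)\supseteq\cT_p(\pi)$, so~\eqref{good} applies to every $\sigma_p$.

Suppose that $J\ne\cR$. Then some reviewer has price zero, so the cheapest option of $p^*$ costs at most $W$. At $p^*$, each $h_T$ is the indicator of the complement of $T$. For nonempty $T\in\cT_{p^*}(\pi)$ we have $h_T\cdot x<1$, which forces $h_T(\sigma_{p^*})=0$. Thus $c(\sigma_{p^*})\le\mu_\emptyset\le W$. On the other hand, $p^*$ contributes at least $x_{\min}L$ to $c\cdot x$. Adding~\eqref{good} for the other papers gives
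\[w(\sigma)\le w\cdot x+W-x_{\min}L=0,\]
which is impossible because $\sigma\neq\emptyset$ and $w>0$.

So $J=\cR$ and $|\sigma|=\sum_p\ell_p$. Since $|\sigma_p|\le\ell_p$ for all $p$, equality holds throughout and $\sigma$ is a solution. Summing~\eqref{good} over all papers gives $w(\sigma)\le w\cdot x$.
\end{proof}

\section{Computing the Randomized Assignment}

We first show that the guarantee fails just beyond the threshold of Theorem~\ref{main}. We then give an efficient sampler for small neighbor loads.

\subsection{NP-Hardness Above the Threshold}

\begin{thm}\label{hard}
Fix $\eps>0$ and $\ell\ge2$, and let $k=1$. Given a network $G$ and a fractional assignment $F$ with $\delta(F)\le1/2+\eps$, and hence $\lambda(F)\le1+2\eps$, it is NP-hard to decide whether some $G$-independent assignment uses only pairs with $F_{rp}>0$. There are such instances in which none does. Both statements hold even if every component of $G$ is a path on at most three vertices and each column of $F$, taken alone, is implemented by a lottery over independent sets of size $\ell$.
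\end{thm}

The proof is in Appendix~\ref{apphard}. Every graph that is not a disjoint union of cliques contains an induced path on three vertices. So, unless $\mathrm P=\mathrm{NP}$, the tractability result of~\cite{jecmen} extends to no larger class of networks closed under induced subgraphs and disjoint unions. This is why our conditions involve the probabilities as well as the network.

\subsection{Sampling with Small Neighbor Loads}

The sampler can also respect a second network $H$ on the papers, which might join papers with related authors. Taking $H$ edgeless gives the problem studied above.

\begin{thm}\label{algo}
There is an absolute constant $c_0>0$ with the following property. Let $F$ be a rational fractional assignment with $\delta(F)\le c_0$, and suppose that $\sum_{q\in N_H(p)}F_{rq}\le c_0$ whenever $F_{rp}>0$. Then one can sample, in expected polynomial time, a $G$-independent assignment $M$ with $\mathbb E[M]=F$ in which no reviewer receives two papers adjacent in $H$.
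\end{thm}

In particular, the Network-Constrained Problem is efficiently solvable when all caps are at most $c_0/\Delta$. The constant $c_0$ does not depend on the loads or the networks, but our proof makes it extremely small.

We use two rounding tools. The first is the theorem of~\cite{bckm}. Given a rational vector $y$ and two laminar families of sets of coordinates, one can efficiently sample an integer vector with mean $y$ in which every coordinate, and the sum over every set in either family, is rounded to its floor or ceiling. \emph{Rounding $x$ at scale $\theta$} means applying this to $x/\theta$ and multiplying by $\theta$. The second tool is proved in Appendix~\ref{appsign}.

\begin{lemma}\label{sign}
There is an absolute constant $C\ge1$ with the following property. Let $V$ be the edge set of a bipartite graph with even degrees, and let $\Delta\ge2$. Let $\cA$ be a family of subsets of $V$, each consisting of at most $\Delta$ edges with a common endpoint, such that each edge lies in at most $\Delta$ of the sets. In expected time polynomial in $|V|$, $|\cA|$ and $\Delta$, one can sample $\xi\in\{-1,1\}^V$ with mean zero that always sums to zero at every vertex and satisfies $\xi(A)\le C\Delta^{2/3}$ for all $A\in\cA$.
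\end{lemma}

\begin{proof}[Proof of Theorem~\ref{algo}]
Let $m\ge(16C)^3$ be a power of two, and put $c_0=2^{-2m-1}$. Add a dummy paper as in Section~\ref{secreduce}. View the positive entries as weights $x$ on the edge set $E$ of a bipartite graph, with an integer sum at every vertex. Every step below preserves the mean of $x$ and the vertex sums, keeps $x$ in $[0,1]^E$, and keeps zero entries at zero. The laminar families used are the stars at papers and the stars at reviewers, with some additions in Stage~3.

Two edges \emph{conflict} if they share a paper and their reviewers are adjacent in $G$, or share a reviewer and their papers are adjacent in $H$. For an edge $e$ with endpoint $u$, let $A_{e,u}$ be the set of edges that conflict with $e$ at $u$. Let $D$ be the maximum of $x(A_{e,u})$ over all $e$ in the current support and their endpoints $u$. Initially $D\le c_0$. Put $\Delta_j=8c_02^j$, and define $j_1$ by $\Delta_{j_1}=m$.

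\emph{Stage 1: a common denominator.} Let $j_0\ge j_1$ be minimal with $|E|2^{-j_0}\le c_0$, and round at scale $2^{-j_0}$. Now $D\le2c_0$. Note that $\Delta_{j_0}\le\max(m,16|E|)$.

\emph{Stage 2: halving.} For $j=j_0,\dots,j_1+1$, we maintain that $D\le4c_0$ and that all weights are multiples of $2^{-j}$ at the start of step $j$. Each edge in the support then conflicts with at most $\Delta_j$ others in the support. The set $V$ of edges whose weight is an odd multiple of $2^{-j}$ has even degrees. Apply Lemma~\ref{sign} to the sets $A_{e,u}\cap V$, with $e$ in the support, and add $2^{-j}\xi$ to $x$. All weights become multiples of $2^{-(j-1)}$. The total increase of $D$ is at most
\[\sum_{j>j_1}2^{-j}C\Delta_j^{2/3}=8c_0C\sum_{j>j_1}\Delta_j^{-1/3}\le32c_0Cm^{-1/3}\le2c_0,\]
so the bound $D\le4c_0$ is maintained.

\emph{Stage 3: removing conflicts.} The conflict graph on the support now has maximum degree at most $m$. Every edge of $E$ involved in one of these conflicts has weight at most $4c_0$. Greedily partition the conflicts into $2m-1$ matchings, some possibly empty.

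For $i=1,\dots,2m-1$, round at scale $\theta_i=4c_02^i$, adding each conflicting pair of the $i$th matching to the family that contains the star of its common endpoint. Both families remain laminar. By induction, each edge involved in a conflict has weight at most $\theta_i/2$ before this rounding. So each pair has total weight at most $\theta_i$, and at most one of its edges stays positive. Since $\theta_{2m-1}=1$, the final vector is integral and has no conflicts. Deleting the dummy paper gives $M$.
\end{proof}

\section{Discussion}

Theorem~\ref{main} lets program chairs express an arbitrary reviewer network through linear constraints on the marginals, with the assurance that a valid lottery exists. Its constant is optimal in the worst case. The constraints can still be conservative on a particular instance, especially with large caps such as $1/2$, and we have not measured their cost on conference data. The theorem also applies outside peer review, for example to allocating course seats when some courses have overlapping schedules.

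The main open problem is efficient sampling for all $F$ with $\lambda(F)\le1$. Theorem~\ref{algo} shows that it is possible up to an absolute constant, but it is not a practical algorithm. A second problem is to find the optimal existence threshold when there are networks on both the reviewers and the papers.

\begin{thebibliography}{99}
\bibitem{jecmen} S. Jecmen, H. Zhang, R. Liu, N. B. Shah, V. Conitzer, and F. Fang. Mitigating manipulation in peer review via randomized reviewer assignments. \emph{NeurIPS}, 2020.
\bibitem{cui} M. Cui, C. Dai, Y. E. Xu, and F. Fang. A unified framework for scalable and robust paper assignment. arXiv:2601.14402, 2026.
\bibitem{xu} Y. E. Xu, S. Jecmen, Z. Song, and F. Fang. A one-size-fits-all approach to improving randomness in paper assignment. \emph{NeurIPS}, 2023.
\bibitem{lb} K. Leyton-Brown, Mausam, Y. Nandwani, H. Zarkoob, C. Cameron, N. Newman, and D. Raghu. Matching papers and reviewers at large conferences. \emph{Artificial Intelligence}, 331, 2024.
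\bibitem{chen} C. Chen, L. Zheng, V. Srinivasan, A. Thomo, K. Wu, and A. Sukow. Conflict-aware weighted bipartite b-matching and its application to e-commerce. \emph{IEEE Trans. Knowl. Data Eng.}, 28, 2016.
\bibitem{bckm} E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom. Designing random allocation mechanisms: Theory and applications. \emph{American Economic Review}, 103, 2013.
\bibitem{an} M. Akbarpour and A. Nikzad. Approximate random allocation mechanisms. \emph{Review of Economic Studies}, 87, 2020.
\bibitem{npv} T. Nguyen, A. Peivandi, and R. Vohra. Assignment problems with complementarities. \emph{J. Economic Theory}, 165, 2016.
\bibitem{haxell} P. E. Haxell. A note on vertex list colouring. \emph{Combin. Probab. Comput.}, 10, 2001.
\bibitem{st} T. Szab\'o and G. Tardos. Extremal problems for transversals in graphs with bounded degree. \emph{Combinatorica}, 26, 2006.
\bibitem{abz} R. Aharoni, E. Berger, and R. Ziv. Independent systems of representatives in weighted graphs. \emph{Combinatorica}, 27, 2007.
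\bibitem{ghh} A. Graf, D. G. Harris, and P. Haxell. Algorithms for weighted independent transversals and strong colouring. \emph{SODA}, 2021. arXiv:1907.00033.
\bibitem{ah} R. Aharoni and P. Haxell. Hall's theorem for hypergraphs. \emph{J. Graph Theory}, 35, 2000.
\bibitem{meshulam} R. Meshulam. Domination numbers and homology. \emph{J. Combin. Theory Ser. A}, 102, 2003.
\bibitem{ab} R. Aharoni and E. Berger. The intersection of a matroid and a simplicial complex. \emph{Trans. Amer. Math. Soc.}, 358, 2006.
\bibitem{abgk} R. Aharoni, E. Berger, H. Guo, and D. Kotlar. Coloring, list coloring, and fractional coloring in intersections of matroids. arXiv:2407.08789, 2024.
\bibitem{alon} N. Alon. The strong chromatic number of a graph. \emph{Random Structures \& Algorithms}, 3, 1992.
\bibitem{gfl} S. Guo, E. X. Fang, and J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.
\bibitem{bansal} N. Bansal. On the Guo--Fang--Lu algorithm for Koml\'os discrepancy. arXiv:2609.33215, 2026.
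\bibitem{shmoys} D. B. Shmoys and \'E. Tardos. An approximation algorithm for the generalized assignment problem. \emph{Math. Programming}, 62, 1993.
\bibitem{hatcher} A. Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{tovey} C. A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Math.}, 8, 1984.
\end{thebibliography}

\appendix
\noindent{\LARGE\bf Appendices}

\section{Proofs of Lemmas~\ref{conn} and~\ref{chain}}\label{applocal}

We first prove a connectivity bound in the style of the Caro--Wei bound on independent sets. For an edge $e=ab$ of a graph $H$, write $N_H(e)=N_H(a)\cup N_H(b)$.

\begin{lemma}\label{cw}
Let $x_v,t_v>0$ for each vertex $v$ of $H$. Suppose that $t_v\ge x(N_H(e))$ whenever $e$ is an edge at $v$. Then $\eta(H)\ge\sum_vx_v/t_v$.
\end{lemma}
\begin{proof}
The hypothesis passes to subgraphs, so we use induction on the number of edges. With no vertices, both sides are $0$. With vertices but no edges, $\eta=\infty$.

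Otherwise choose an edge $e$ minimizing $x(N_H(e))$. The independent sets of $H-e$ that are not independent in $H$ are the unions of $e$ with independent sets of $H-N_H(e)$. The long exact sequence of this pair of complexes gives Meshulam's inequality~\cite{meshulam},
\[\eta(H)\ge\min\{\eta(H-e),\ \eta(H-N_H(e))+1\}.\]
Every $v\in N_H(e)$ lies on some edge, so $t_v\ge x(N_H(e))$ by the choice of $e$. Hence $\sum_{v\in N_H(e)}x_v/t_v\le1$. By induction, both terms of the minimum are at least $\sum_vx_v/t_v$.
\end{proof}

\paragraph{Proof of Lemma~\ref{conn}:}
Fix $T$ and put $t_v=1-x(N(v)\setminus T)$ for $v\in T$. By~\eqref{strict}, $t_v>0$. We establish three facts.

First, let $u\notin T$ and $v\in N(u)\cap T$. The sets $N(v)\setminus T$ and $N(u)\cap T$ are disjoint subsets of $N(u)\cup N(v)$. So $t_v>x(N(u)\cap T)$. Summing $x_v/t_v$ over these $v$ gives $g_T(N(u)\cap T)<1$, that is, $h_T(u)>0$. In particular, $K(\cT)$ is closed under subsets and contains the empty set.

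Second, $g_T(v)\,x(N(v)\setminus T)=g_T(v)-x_v$ for $v\in T$. Therefore
\begin{equation}\label{budget}
h_T\cdot x=x(E\setminus T)-\sum_{v\in T}g_T(v)\,x(N(v)\setminus T)=\ell-g_T(T).
\end{equation}

Third, let $U\subseteq T$ and let $e$ be an edge of $G[U]$ at $v$. The sets $N_{G[U]}(e)$ and $N(v)\setminus T$ are disjoint subsets of $N_G(e)$, so $x(N_{G[U]}(e))\le t_v$. Lemma~\ref{cw} gives
\begin{equation}\label{sub}
\eta(G[U])\ge g_T(U)\qquad\text{for all }U\subseteq T.
\end{equation}
Taking $U=T=E$ shows that $\eta(G)\ge\ell$.

Now write $\cT=\{T_1\subsetneq\dots\subsetneq T_m\}$. Let $K_i=K(\{T_i,\dots,T_m\})$, so that $K_{m+1}$ is the complex of all independent sets. We show that $\eta(K_{i+1})\ge\ell$ implies $\eta(K_i)\ge\ell$.

Put $T=T_i$. All of $h_{T_i},\dots,h_{T_m}$ vanish on $T$. Hence $K_{i+1}\setminus K_i$ consists exactly of the sets $\tau\cup\sigma'$ such that
\[\tau\in K_{i+1},\qquad\tau\cap T=\emptyset,\qquad h_T(\tau)>h_T\cdot x,\]
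and $\sigma'$ is any independent subset of $T\setminus N(\tau)$. Here $N(\tau)=\bigcup_{u\in\tau}N(u)$.

Filter the quotient chain complex $C(K_{i+1})/C(K_i)$ by $|\tau|$. Each successive quotient is a direct sum over such $\tau$. The summand for $\tau$ is the chain complex of the independent sets of $G[T\setminus N(\tau)]$, shifted in degree by $|\tau|$. By~\eqref{sub} and~\eqref{budget},
\[
|\tau|+\eta(G[T\setminus N(\tau)])\ \ge\ |\tau|+g_T(T)-\sum_{u\in\tau}g_T(N(u)\cap T)\ =\ g_T(T)+h_T(\tau)\ >\ \ell.
\]
So every summand, and hence the whole quotient, has zero homology in degrees at most $\ell$. By the long exact sequence, $H_j(K_i)\cong H_j(K_{i+1})=0$ for $j\le\ell-1$. \qed

\paragraph{Proof of Lemma~\ref{chain}:}
We prove existence and uniqueness for all $c\ge0$, by induction on the size of the support. The zero vector has the empty chain. If $c\neq0$, let $T$ be its zero set. Subtract the largest multiple of $h_T$ that leaves a nonnegative vector. This multiple is positive and the zero set strictly grows, so induction gives a representation.

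In any representation of $c\ne0$, the smallest set must be the zero set $T$. The remaining terms are nonnegative and all vanish at some point outside $T$. So the coefficient of $h_T$ must be $\min_{v\notin T}c_v/h_T(v)$, and uniqueness follows by induction. For $c>0$ the smallest set is $\emptyset$.

For the last claim, suppose that $c^j\to c$ with $\cT(c^j)\not\supseteq\cT(c)$. There are finitely many chains, so we may assume that $\cT(c^j)=\cT'$ for all $j$. The cone generated by $\{h_T:T\in\cT'\}$ is closed and thus contains $c$. Uniqueness gives $\cT(c)\subseteq\cT'$, a contradiction. \qed

\section{Proof of Corollary~\ref{pairs}}\label{apppairs}

Put $\kappa=2(\ell-1)/\eps$, and suppose that no such lottery exists. By separation, there are numbers $w_{rp}$ and symmetric $A_{abp}\ge0$ such that every $G$-independent assignment $M$ satisfies
\begin{equation}\label{sep}
w\cdot M+\sum_{p,\{a,b\}}A_{abp}M_{ap}M_{bp}\ >\ w\cdot F+\kappa\sum_{p,\{a,b\}}A_{abp}F_{ap}F_{bp}.
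\end{equation}
Let $d_{ap}=\sum_{b\ne a}A_{abp}F_{bp}$. Add to the network of paper $p$ every pair $ab$ with $A_{abp}>(d_{ap}+d_{bp})/\eps$. By Markov's inequality, the new neighbors of $a$ have total probability at most $\eps$. The neighbor load is thus at most $1/2$, and Theorem~\ref{main} implements $F$ for the enlarged networks.

In this lottery, the quadratic sum on the left of~\eqref{sep} is always at most $\frac{\ell-1}{\eps}\sum_{a,p}d_{ap}M_{ap}$. The expectation of this bound is $\kappa\sum A_{abp}F_{ap}F_{bp}$. Taking expectations in~\eqref{sep} gives a contradiction. \qed

\section{Proof of Theorem~\ref{hard}}\label{apphard}

We may assume that $\eps=1/(2m)$ for an integer $m\ge3$. Satisfiability is NP-hard for formulas with at most three literals per clause and at most three occurrences of each variable~\cite{tovey}. After eliminating variables that occur with only one sign, each literal occurs at most twice. We assume that at least one clause remains.

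\paragraph{Weighting the formula:}
Pad each clause to four literals with fresh variables, and give each of its four occurrences weight $1/4$. For each padding variable $z_0$, add fresh variables $z_1,\dots,z_m$ and the clauses
\[(\neg z_{i-1}\vee z_i)\quad(1\le i\le m),\qquad(\neg z_1\vee\dots\vee\neg z_m).\]
In the two-literal clauses, give $\neg z_{i-1}$ weight $1/2-\eps$ and $z_i$ weight $1/2+\eps$. In the last clause, give each literal weight $2\eps$.

These clauses force $z_0$ to be false, and they hold when all $z_i$ are false. So satisfiability is unchanged. Every clause has total weight $1$. Every literal occurs at most twice and has total weight at most $1/2+\eps$. Every variable occurs at most three times, with both signs.

\paragraph{The assignment instance:}
Create a paper $p_z$ for each variable $z$ and a reviewer $r_C$ for each clause $C$. For each occurrence $o$ of $z$ in $C$, with weight $u_o$, create a reviewer $r_o$ and a paper $p_o$, and set
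\[F_{r_op_z}=u_o,\qquad F_{r_op_o}=1-u_o,\qquad F_{r_Cp_o}=u_o.\]
Let $u(z)\le4/3$ be the total weight of the occurrences of $z$. The number $f=\sum_z(2-u(z))$ is twice the number of variables minus the number of clauses. It is an integer, and $f\ge2$ because there are at least four variables. Add $f$ filler reviewers, each with probability $(2-u(z))/f$ on each $p_z$.

Finally, give each $p_z$ its own $\ell-2$ reviewers and each $p_o$ its own $\ell-1$ reviewers, all with probability $1$. Every paper now has load $\ell$ and every reviewer has load exactly $1$. Thus every assignment uses every reviewer.

Join $r_o$ and $r_{o'}$ in $G$ when they are oppositely signed occurrences of one variable. The components are paths on at most three vertices, and $\delta(F)\le1/2+\eps$.

\paragraph{Correctness:}
Consider a $G$-independent assignment in the support of $F$. Each $r_C$ takes the only free seat of some $p_o$ with $o$ in $C$, so $r_o$ reviews the paper of its variable. Independence makes these occurrences consistent, and they satisfy every clause.

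Conversely, given a satisfying truth assignment, choose a true occurrence $o$ in each clause $C$. Send $r_C$ to $p_o$ and $r_o$ to the paper of its variable. Send every other occurrence reviewer $r_{o'}$ to $p_{o'}$. Each $p_z$ has received at most two occurrence reviewers, all of the same sign, and the fillers take the remaining $f$ seats. This proves hardness. Any unsatisfiable formula gives an instance with no valid assignment.

It remains to implement each column alone. The papers $p_o$ have no edges in their support. If $u(z)\le1$, choose at most one occurrence reviewer, with the prescribed probabilities, and complete the panel with uniformly random fillers. The remaining variables are the $z_i$ with $1\le i<m$. Each has a positive occurrence $a$ of weight $1/2+\eps$ and negative occurrences $b,b'$ of weights $1/2-\eps$ and $2\eps$. Choose $\{a\}$, $\{b,b'\}$ or $\{b\}$ with probabilities $1/2+\eps$, $2\eps$ and $1/2-3\eps$, and complete the panel in the same way. \qed

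\section{Proof of Lemma~\ref{sign}}\label{appsign}

The potential and the curvature estimate below follow~\cite{gfl}. We give a complete argument because we also need exact vertex sums and mean zero.

\paragraph{The walk:}
We run a martingale $\xi\in[-1,1]^V$, starting at $0$ and keeping all vertex sums zero. An edge is \emph{floating} if $|\xi_e|<1$, and only floating edges move. Since degrees are even, no vertex has exactly one floating edge. A set $A\in\cA$ is \emph{active} if it contains at least $32$ floating edges. Let $U$ be the set of floating edges in active sets.

Put $\eps=\Delta^{-1/3}/2$, $\beta=\eps/40$ and $\nu=1/|V|$. For active $A$, let $a_A$ be the indicator vector of $A\cap U$, and define
\[
w_A=\exp\Big(\beta\sum_{e\in A}(\xi_e-\eps\xi_e^2)\Big),\qquad
B=\sum_{A\text{ active}}w_Aa_Aa_A^\top+\nu\mathbf 1\mathbf 1^\top\in\mathbb R^{U\times U}.
\]
Let $\rho$ be the largest eigenvalue of $B$. Initially $\rho\le\Delta^2+1$, by the row sums. Removing edges from $U$ or deactivating sets cannot increase $\rho$, since all terms are entrywise nonnegative. We will keep $\rho\le\Delta^2+2$ until $U$ is empty. We then finish by rounding $(\xi+\mathbf 1)/2$ with the theorem of~\cite{bckm}.

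This suffices. While $A$ is active, including at the end of its last active step, $w_A\le\rho$. Afterwards fewer than $32$ of its coordinates move. So in the end
\[\xi(A)\le\eps\Delta+\beta^{-1}\ln(\Delta^2+2)+64=O(\Delta^{2/3}).\]

\paragraph{A direction exists:}
Suppose that $U\ne\emptyset$, so that $|U|\ge32$. Let $Z$ be the space of vectors supported on floating edges that sum to zero at every vertex. Write $d(u)$ for the number of floating edges at $u$. Each edge of $U$ has an endpoint with $d\ge32$, so
\[\dim Z\ \ge\sum_{uv\text{ floating}}\Big(1-\frac1{d(u)}-\frac1{d(v)}\Big)\ \ge\ \frac{15}{32}|U|.\]

The top eigenvalue of $B$ has a positive unit eigenvector $f$ and is separated from the others by at least $\nu$. Indeed, let $B_0=B-\nu\mathbf 1\mathbf 1^\top$. By interlacing, the second eigenvalue of $B$ is at most $\|B_0\|$. Testing $B$ on a nonnegative top eigenvector of $B_0$ gives $\rho\ge\|B_0\|+\nu$.

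We differentiate in a direction $z\in Z$, holding $U$ and the active sets fixed. With sums over active sets, put
\[
y_A=\sum_{e\in A}(1-2\eps\xi_e)z_e,\qquad q_A=w_A(a_A\cdot f)^2,\qquad
X(z)=\sum_Aq_Ay_A^2,\qquad Y(z)=\sum_Aq_A\sum_{e\in A}z_e^2.
\]
Direct differentiation gives $f^\top B''f=\beta^2X-2\beta\eps Y$ and $B'f=\beta\sum_Aw_Ay_A(a_A\cdot f)a_A$. The matrix with columns $\sqrt{w_A}\,a_A$ has squared norm $\|B_0\|\le\rho$, so $\|B'f\|^2\le\beta^2\rho X$. We impose three groups of linear conditions on $z$.
\begin{enumerate}
\item The vector $B'f$ is orthogonal to all eigenvectors of $B$ with eigenvalue above $\rho/2$. Since $32\operatorname{tr}B\le\mathbf 1^\top B\mathbf 1\le\rho|U|$, these are at most $|U|/16$ conditions.
\item We require $X(z)\le16Y(z)$. Both forms depend only on the coordinates in $U$, where $Y$ is diagonal and positive definite. Each diagonal entry of $X$ is at most four times that of $Y$. So $Y^{-1/2}XY^{-1/2}$ has trace at most $4|U|$, and at most $|U|/4$ linear conditions suffice.
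\item We require $z\cdot\xi=0$.
\end{enumerate}
As $\frac5{16}|U|+1<\frac{15}{32}|U|$, some unit $z\in Z$ satisfies all of them. The first group gives $\rho'=f^\top B'f=0$. If $(\rho_i,f_i)_{i\ge2}$ are the other eigenpairs, the perturbation formula for a simple eigenvalue gives
\[
\rho''=f^\top B''f+2\sum_{i\ge2}\frac{(f_i^\top B'f)^2}{\rho-\rho_i}\ \le\ 5\beta^2X-2\beta\eps Y\ \le\ (80\beta-2\eps)\beta Y=0.
\]

\paragraph{Finite steps:}
Suppose that $\rho\le\Delta^2+2$. Within distance $1/\Delta$ of $\xi$, the derivatives of $B$ of order at most three are polynomially bounded, and the spectral gap is at least $\nu$. So the derivatives of $\rho$ of order at most three are bounded in norm by a fixed polynomial $L\ge1$ in $|V|$, $|\cA|$ and $\Delta$. Put $\gamma=1/(20L|V|\lceil\Delta\rceil)$.

By the previous paragraph, the quadratic form
\[z^\top\nabla^2\rho\,z+(L+1)\gamma^{-4}\big((\nabla\rho\cdot z)^2+(\xi\cdot z)^2\big)\]
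has a nonpositive minimum on the unit sphere of $Z$. Approximating its least eigenvector, in a rational basis of $Z$, gives in polynomial time a rational $z\in Z$ with
\[\tfrac12\le\|z\|\le1,\qquad|\nabla\rho\cdot z|\le\gamma^2,\qquad|\xi\cdot z|\le\gamma^2,\qquad z^\top\nabla^2\rho\,z\le\gamma.\]
Only inverse-polynomial accuracy is needed, so the bit length of $z$ is polynomial and independent of that of $\xi$.

Let $\tau_+,\tau_-\in(0,\gamma]$ be maximal such that $\xi+\tau_+z$ and $\xi-\tau_-z$ lie in $[-1,1]^V$. Move to the first point with probability $\tau_-/(\tau_++\tau_-)$, and otherwise to the second. This preserves the mean and the vertex sums exactly. By Taylor's theorem, it increases $\rho$ by at most $2L\gamma^3$.

At most $|V|$ steps fix a coordinate at $\pm1$, and each of these lowers $\|\xi\|^2$ by at most $2\gamma^3$. Every other step has coefficient $\pm\gamma$ and raises $\|\xi\|^2$ by at least $\gamma^2/4-2\gamma^3\ge\gamma^2/8$. So there are at most $10|V|/\gamma^2$ steps. The total increase in $\rho$ is at most $20L|V|\gamma\le1$, as required.

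Each step multiplies the common denominator of $\xi$ by an integer of polynomial bit length. All numbers therefore have polynomial size, and each random choice can be made exactly with fair coins in expected polynomial time. \qed

\end{document}
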